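\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ICL}{\mathrm{ICL}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{Rem}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Choosing the number of blocks in multiplex networks:\\ critical levels of reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social ties tend to be returned, whereas the multiplex stochastic block model treats the ties from $i$ to $j$ and from $j$ to $i$ as independent given the blocks. We determine how large the correlation $\rho$ between them can be before the usual penalized criteria select too many blocks in a network of $n$ nodes. The number of layers, the block proportions and the connection probabilities are fixed and positive. The candidate numbers of blocks form a fixed range extending at least two beyond the true one.
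For the BIC, the critical $\rho$ is of order $\log n/n$. For the Integrated Completed Likelihood (ICL), maximized over the assignments, it is of order $\sqrt{\log n/n}$, and the failure comes from a block made of a single node. Forbidding such blocks raises the critical level to $n^{-1/9+o(1)}$. More generally, if every block must have at least $m$ nodes, with $2\le m\le n^{1-\epsilon}$, the critical level is $\{\max(m,n^{1/9})/n\}^{1/8}n^{o(1)}$. In each case we prove consistency below the level and overestimation above it, whatever the form of the dependence between the two directions of a pair.
\end{abstract}

\section{Introduction}

Relations such as advice or the exchange of resources are directed, and they are often mutual. When several relations are observed, a tie may also be returned in another form, for instance advice in exchange for equipment. This tendency is called reciprocity. It was built into early stochastic block models (SBM), which specify the joint law of the two directions of a pair \citep{hll,ns}.

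The multiplex SBM of \citet{bdlb} allows any dependence between the $K$ ties that go from $i$ to $j$, but takes them to be independent of the $K$ ties that come back. Its authors establish consistency results for a known number of blocks. They select this number with the ICL criterion \citep{bcg,dpr}, for which they point out that no theory was available, and they apply the method to advice between researchers and exchanges between laboratories. For such data, a guarantee on the ICL is useful only if it survives some reciprocity.

The consistency theorems that we know for likelihood criteria assume independent edges, and use penalties heavier than those of the BIC and the ICL \citep{wb,hu,cl}. The most recent one, due to \citet{clm}, needs a penalty of order $Q^3\log n$ for $Q$ blocks. Closest to our question, \citet{syf} showed by simulation that the BIC selects too many blocks when the edges of an undirected graph are correlated. For ordinary mixtures, \citet{bcg} observed numerically that the ICL withstands misspecification better than the BIC. To our knowledge, the amount of dependence that either criterion tolerates in a block model has not been determined.

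In this paper, we determine it for reciprocity, in dense networks with a bounded number of candidate blocks and with the ICL maximized over the assignments. The tolerance of both criteria vanishes polynomially in $n$, so that a consistency theorem cannot be extended to any fixed positive reciprocity. The ICL does tolerate polynomially more than the BIC. Its tolerance also depends on the smallest block allowed: excluding one-node blocks moves the exponent from $1/2$ to $1/9$, and raising the minimal size further, up to $n^{1/9}$, leaves the exponent unchanged.

Section \ref{sec:model} presents the model, the criteria and the critical levels. Section \ref{sec:example} explains them on a network without blocks, and Section \ref{sec:disc} discusses their scope. The consistency and overestimation theorems are stated and proved in Appendices \ref{app:A} and \ref{app:B}.

\section{Multiplex stochastic block model with reciprocity}\label{sec:model}

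\subsection{The fitted model and the true law}

Let $X_{ij}\in\{0,1\}^K$ record the $K$ ties from $i$ to $j$, for $i\ne j$ in $\{1,\dots,n\}$. The multiplex SBM with $Q$ blocks has parameter $\theta=(\alpha,\pi)$, where $\alpha$ is a law on $\{1,\dots,Q\}$ and each $\pi_{ab}$ is a law on $\{0,1\}^K$. The complete likelihood of an assignment $z\in\{1,\dots,Q\}^n$ is
\[
p(X,z;\theta)=\prod_i\alpha_{z_i}\prod_{i\ne j}\pi_{z_iz_j}(X_{ij}).
\]

The data are generated as follows. The true labels $Z_i^*\in\{1,\dots,Q^*\}$ are independent with law $\alpha^*$. Given the labels, the \emph{dyads} $(X_{ij},X_{ji})$, $i<j$, are independent with laws $\mu_{Z_i^*Z_j^*}$. Here $\mu_{ql}(w,w')=\mu_{lq}(w',w)$, and $\mu_{ql}$ has marginals $\pi^*_{ql}$ and $\pi^*_{lq}$. The quantities $K$, $Q^*$, $\alpha^*$ and $\pi^*$ are fixed, while $\mu$ may depend on $n$. We make two assumptions.

\smallskip\noindent
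\emph{Assumption $\mathcal A_1$}: if $q\ne q'$, then $\pi^*_{ql}\ne\pi^*_{q'l}$ or $\pi^*_{lq}\ne\pi^*_{lq'}$ for some $l$.

\noindent
\emph{Assumption $\mathcal A_2$}: all the entries of $\alpha^*$ and $\pi^*$ are positive.
\smallskip

The \emph{reciprocity} is the maximal correlation between the two directions:
\[
\rho=\max_{q,l}\ \sup_{f,g}\ \mathrm{Corr}\{f(W),g(W')\},\qquad (W,W')\sim\mu_{ql}.
\]
It covers dependence of either sign, within or across layers. It is zero exactly when the two directions are independent given the labels, as the fitted model assumes.

\subsection{Model selection}

We use the penalty of \citet{bdlb},
\[
\pen(Q)=\tfrac12\left\{Q^2(2^K-1)\log(Kn(n-1))+(Q-1)\log n\right\}.
\]
Let $\mathcal Z_{Q,m}$ be the set of assignments whose $Q$ blocks all have at least $m$ nodes, where $m$ may depend on $n$. The criteria are
\begin{align*}
\BIC(Q)&=\max_\theta\log\sum_z p(X,z;\theta)-\pen(Q),\\
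\ICL_m(Q)&=\max_{z\in\mathcal Z_{Q,m}}\max_\theta\log p(X,z;\theta)-\pen(Q).
\end{align*}
The unrestricted ICL is $\ICL_1$. Each criterion selects a maximizer $\widehat Q$ in $\{1,\dots,\bar Q\}$, where $\bar Q\ge Q^*+2$ is fixed. It is \emph{consistent} if $\P(\widehat Q=Q^*)\to1$, and it \emph{overestimates} if $\P(\widehat Q>Q^*)\to1$.

\paragraph{Critical levels.} Fix $\epsilon>0$ and put
\[
\rho_m=\left\{\max(m,n^{1/9})/n\right\}^{1/8},
\]
so that $\rho_m=n^{-1/9}$ for all $m\le n^{1/9}$. Under $\mathcal A_1$ and $\mathcal A_2$, Theorems \ref{th:A} and \ref{th:B} give the following table, in which $a\ll b$ means $a/b\to0$.
\begin{center}
\begin{tabular}{lll}
Criterion & Consistent if & Overestimates if\\ \hline
$\BIC$ & $\rho\ll\log n/n$ & $\rho\gg\log n/n$\\
$\ICL_1$ & $\rho\ll\sqrt{\log n/n}$ & $\rho\gg\sqrt{\log n/n}$\\
$\ICL_m$, $2\le m\le n^{1-\epsilon}$ & $\rho\le n^{-\epsilon}\rho_m$ & $\rho\ge n^{\epsilon}\rho_m$
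\end{tabular}
\end{center}

\begin{Rem}
We maximize over the assignments, as \citet{come} do for the exact ICL. \citet{bdlb} plug in the assignment returned by the variational EM algorithm. Below the critical level, our result shows that no such output in $\mathcal Z_{Q,m}$, $Q^*<Q\le\bar Q$, scores higher than the true partition. Above it, some assignment does. We do not claim that every run finds one, but see Remark \ref{rem:vem}.
\end{Rem}

\begin{Rem}
The difficulty lies in the choice of $Q$. For $Q=Q^*$ and any $\rho$, the complete likelihood is maximized at the true partition with probability tending to one (Lemma \ref{lem:nonref}).
\end{Rem}

\section{Analysis of a network without blocks}\label{sec:example}

Take $Q^*=K=1$. All ties have the same probability, and $\rho$ is the absolute correlation between $X_{ij}$ and $X_{ji}$.

\subsection{A block made of one node}

Choose any node $h$ and form three blocks: $\{h\}$, the set $B'$ of nodes that receive a tie from $h$, and the set $B''$ of the other nodes. The ties sent by $h$ are now predicted perfectly. This gain pays exactly for the entropy of the split into $B'$ and $B''$. The split also helps to predict the ties that $h$ receives, at no further cost. This second gain is of order $n\rho^2$, and it exceeds the penalty when $\rho\gg\sqrt{\log n/n}$.

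\begin{Rem}\label{rem:vem}
With probability tending to one, the variational EM algorithm never leaves this assignment when its E-step is the usual fixed-point iteration. Suppose that $h$ puts at least half of its weight on $\{h\}$, and that every other node puts all its weight on its own block. The M-step then estimates the laws of the ties of $h$ by their empirical frequencies. A node of $B'$ gets weight zero on $B''$, and conversely, because of $X_{hj}$. A node $j\ne h$ gets weight zero on $\{h\}$, because it does not send a tie to all of $B'\setminus\{j\}$. For $h$, the block $\{h\}$ beats the others by a factor exponential in $n$. The supposition is therefore preserved. With this initialization, the plug-in ICL also prefers three blocks to one when $\rho\gg\sqrt{\log n/n}$.
\end{Rem}

\subsection{Two small blocks}

The following explanation of the exponent $1/9$ is informal. Search all pairs of sets of $k$ nodes for the most unusual pattern of ties between them. Without reciprocity, a first moment bound says that the gain in likelihood is at most about the entropy of the search, which is what the ICL charges for it. Reciprocity multiplies this bound by $1+\rho$, leaving a surplus of order $\rho k\log(n/k)$.

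The first moment bound is not quite attained. If a pattern of that strength were planted, about $k(k/n)^{1/8}$ of its nodes could not be told from outsiders, and each of them costs a constant. The surplus must cover this loss and the penalty. Up to logarithms, this requires $\rho\ge(k/n)^{1/8}+1/k$, and the right-hand side is smallest near $k=n^{1/9}$. The main work in Appendix \ref{app:A} is to show that no partition without one-node blocks does better.

\section{Discussion}\label{sec:disc}

The gap between $\log n/n$ and $\sqrt{\log n/n}$ gives a precise form, for this kind of misspecification, to the reputation of the ICL for robustness. Discarding partitions with a one-node block widens the gap at little cost. However, no minimal size $m\le n^{1-\epsilon}$ protects against a fixed reciprocity. In that situation the dyad itself should be modelled, as in \citet{ns}.

Our results are asymptotic and concern dense networks with $K$ and $\bar Q$ fixed. The levels of $\BIC$ and $\ICL_1$ are determined in order of magnitude, and that of $\ICL_m$ only up to a factor $n^{o(1)}$. The fit of \citet{bdlb} contains a block of two researchers, so very small blocks do arise in practice, but our theorems do not say whether that block is genuine. The behaviour of the variational EM algorithm from a random initialization remains to be studied.

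\appendix

\section{Consistency below the critical reciprocity}\label{app:A}

\begin{theorem}\label{th:A}
Let $\mathcal A_1$ and $\mathcal A_2$ hold, and fix $\bar Q\ge Q^*+2$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] $\BIC$ is consistent if $\rho=o(\log n/n)$.
\item[(ii)] $\ICL_1$ is consistent if $\rho=o(\sqrt{\log n/n})$.
\item[(iii)] For $2\le m\le n^{1-\epsilon}$, $\ICL_m$ is consistent if $\rho\le n^{-\epsilon}\rho_m$.
\end{enumerate}
\end{theorem}

\subsection{Notation and moment bounds}

We write ``whp'' for ``with probability tending to one''. We condition on $Z^*$ and assume, as holds whp, that the true blocks $B_q$ have proportions $\bar\alpha_q=|B_q|/n\ge\alpha_q^*/2$. The constants $c,C>0$ may change from line to line and do not depend on $n$ or $\mu$. Let $\zeta$ be the smallest entry of $\pi^*$, and write $\pi^*_{ij}=\pi^*_{Z_i^*Z_j^*}$.

If $\nu$ is a law on a fixed finite set with entries bounded below, then
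\begin{equation}\label{eq:equiv}
\KL(p\|\nu)\asymp\chi^2(p\|\nu)\asymp\|p-\nu\|^2 .
\end{equation}
Taking indicators in the definition of $\rho$ gives
\begin{equation}\label{eq:ratio}
\left|\mu_{ql}/(\pi^*_{ql}\otimes\pi^*_{lq})-1\right|\le C\rho .
\end{equation}
Define
\[
A(z,\alpha)=\prod_i\frac{\alpha_{z_i}}{\bar\alpha_{Z_i^*}},\qquad
L(z,\pi)=\prod_{i\ne j}\frac{\pi_{z_iz_j}(X_{ij})}{\pi^*_{ij}(X_{ij})},\qquad
G(z,\pi)=\sum_{i\ne j}\KL(\pi_{z_iz_j}\|\pi^*_{ij}),
\]
and $\Delta(z)=\max_\theta\log\{A(z,\alpha)L(z,\pi)\}$. We subtract $\log p(X,Z^*;\bar\alpha,\pi^*)$ from all the criteria. Then
\[
\ICL_m(Q)=\max_{z\in\mathcal Z_{Q,m}}\Delta(z)-\pen(Q),\qquad
\BIC(Q)\le\log\sum_ze^{\Delta(z)}-\pen(Q),
\]
and every criterion is at least $-\pen(Q^*)$ at $Q^*$.

Block $a$ of $z$ has $n_a$ nodes. The \emph{cell} $(a,b)$ consists of the $N_{ab}$ ordered pairs going from block $a$ to block $b$, and empty cells are ignored. The maximum in $\Delta(z)$ is attained at the empirical frequencies $\hat\alpha(z)$, $\hat\pi(z)$. These range over a deterministic set of at most $n^C$ values, which allows union bounds by the method of types, as in \citet{clm}.

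Part (a) of the next lemma is a form of hypercontractivity \citep{ag}.

\begin{lemma}\label{lem:mom}
(a) Let $\beta=\max(1/2,1-C\rho)$, with $C$ large enough. For nonnegative functions $F_{ij}$,
\[
\E\prod_{i\ne j}F_{ij}(X_{ij})^\beta\le\prod_{i\ne j}\{\E F_{ij}(X_{ij})\}^\beta .
\]
(b) We have $\E L(z,\pi)\le\exp\{C\rho G(z,\pi)\}$. The same holds when $L$ and $G$ are restricted to the pairs inside a set of nodes.
\end{lemma}

\begin{proof}
It suffices to treat one dyad. For nonnegative functions $U$, $U'$ of its two directions,
\[
\E UU'\le\E U\,\E U'+\rho\sqrt{\Var U\,\Var U'}\le\{(\E U)^2+\rho\Var U\}^{1/2}\{(\E U')^2+\rho\Var U'\}^{1/2}.
\]
The first inequality and \eqref{eq:equiv} give (b). For $\beta=1/2$, (a) is the Cauchy--Schwarz inequality. Otherwise take $U=F_{ij}^\beta$, normalized so that $\E U=1$. By \eqref{eq:equiv},
\[
(\E U^{1/\beta})^{2\beta}\ge\E U^{1/\beta}\ge1+(1/\beta-1)\E U\log U\ge1+\rho\Var U .
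\]
The same holds for $U'$, and (a) follows.
\end{proof}

We call $z$ a \emph{refinement} if each of its blocks lies inside a true block. For independent edges, results like the next one are given by \citet{cdp} and \citet{mm}.

\begin{lemma}\label{lem:nonref}
Suppose that $Q\le Q^*$ or that $\rho\to0$. Whp, the sum of $e^{\Delta(z)}$ over the $z\in\{1,\dots,Q\}^n$ that are not refinements is at most $e^{-cn}$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that, for all $i,l,w$, the numbers of $j\in B_l$ with $X_{ij}=w$ and with $X_{ji}=w$ are within $n^{2/3}$ of their means. It holds whp by Hoeffding's inequality.

Given $z$, choose a maximal family of disjoint pairs $\{i,i'\}$ with $z_i=z_{i'}$ and $Z_i^*\ne Z_{i'}^*$. Let $r\ge1$ be its size. For each pair, $\mathcal A_1$ provides $l$ and $w$ such that, on $\mathcal G$,
\[
\sum_{j\in B_l\setminus\{i,i'\}}\left(\ind\{X_{ij}=w\}-\ind\{X_{i'j}=w\}\right)\ge cn,
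\]
after possibly exchanging $i$ and $i'$ or reversing the ties. Let $T$ be the sum of these $r$ statistics. It involves at most $2rn$ variables $X_{ij}$, each at most twice. If the $X_{ij}$ were independent with laws $\pi_{z_iz_j}$, then $T$ would be centred, with moment generating function at most $e^{C\lambda^2rn}$. Lemma \ref{lem:mom}(a) and a small constant $\lambda$ thus give
\[
\E[L(z,\pi)^\beta\ind_{\mathcal G}]\le e^{-\beta\lambda crn}\,\E[(Le^{\lambda T})^\beta]\le e^{-c'rn}.
\]

Let $\mathcal Y_r$ be the set of assignments with a given $r$. Outside the $2r$ paired nodes, $Z_i^*=\sigma(z_i)$ for some map $\sigma$. Fix $\sigma$, $\alpha$ and the paired nodes, and put $s_q=\alpha(\sigma^{-1}(q))$. Since $x\le e^{x-1}$, the product of $s_{Z_i^*}/\bar\alpha_{Z_i^*}$ over the unpaired nodes is at most $e^{2r}$. Hence $\sum_{z\in\mathcal Y_r}A(z,\alpha)\le(Cn)^{2r}$.

If $\rho\to0$, then $|\mathcal Y_r|^{1-\beta}\le Q^{(1-\beta)n}=e^{o(n)}$. If $Q\le Q^*$, then $|\mathcal Y_r|\le(Cn)^{2r}$: either $\sigma$ is a bijection and determines $z$ outside the paired nodes, or it misses a true block and $r\ge cn$. In both cases H\"older's inequality gives $\sum_{\mathcal Y_r}A^\beta\le(Cn)^{2r}e^{o(n)}$. Summing over the possible values of $(\hat\alpha,\hat\pi)$, we obtain
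\[
\E\Big[\ind_{\mathcal G}\Big(\sum_ze^{\Delta(z)}\Big)^\beta\Big]\le n^Ce^{o(n)}\sum_{r\ge1}(Cn)^{2r}e^{-c'rn},
\]
and Markov's inequality concludes.
\end{proof}

There is no refinement when $Q<Q^*$, so whp no criterion selects such a $Q$. For $Q=Q^*$ the refinements are the relabellings of $Z^*$, and $\Delta(Z^*)=O_\P(1)$ by \eqref{eq:equiv}. Both facts hold for any $\rho$.

\subsection{The likelihood of a refinement}

In the rest of this appendix $\rho\log n\to0$, as is the case in Theorem \ref{th:A}. Let $z$ be a refinement. Let $H$ be a union of its blocks with $|H|\le M$, where $M$ is a constant. We call the nodes of $H$ \emph{hubs}, and write $V$ for the set of the other nodes.

The \emph{type} of $i\in V$ is $t_i=(Z_i^*,(X_{ih},X_{hi})_{h\in H})$. For $t=(q,(x_h,y_h)_{h\in H})$, put
\begin{gather*}
p^0(t)=\bar\alpha_q\prod_h\pi^*_{qZ_h^*}(x_h)\pi^*_{Z_h^*q}(y_h),\qquad
p^1(t)=\bar\alpha_q\prod_h\mu_{qZ_h^*}(x_h,y_h),\\
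\varphi(t,a)=\ind\{\text{block }a\subset V\cap B_q\}\ \hat\alpha_a\prod_h\hat\pi_{az_h}(x_h)\hat\pi_{z_ha}(y_h).
\end{gather*}
Let $n_t$ count the nodes of type $t$, and $n_{ta}$ those that are also in block $a$. By \eqref{eq:ratio} and Hoeffding's inequality, whp, for all $H$ and $t$,
\begin{equation}\label{eq:types}
|n_t/n-p^0(t)|\le C\big(\rho+\sqrt{\log n/n}\big).
\end{equation}

Let $b(t)$ maximize $n_{ta}$ over $a$. We call the blocks $b(t)$ \emph{main} blocks. Let $k_H$ be the number of $i\in V$ with $z_i\ne b(t_i)$. Let $G_H$ be the restriction of $G(z,\hat\pi(z))$ to the pairs inside $V$, and set
\[
E_H=\sum_{t,a}n_{ta}\log\frac{n_t}{n_{ta}},\qquad
R_H=\sum_{t,a}n_{ta}\log\frac{n_{ta}}{n\varphi(t,a)},\qquad
U_H=\sum_tn_t\log\frac{n_t}{np^0(t)} .
\]
We split $\log(AL)$ at its maximum into three parts. The pairs inside $V$ contribute $G_H$. The labels of the hubs and the pairs inside $H$ contribute at most $C$. The labels of $V$ and the pairs between $V$ and $H$ contribute $\sum n_{ta}\log\{\varphi(t,a)/p^0(t)\}$. Therefore
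\begin{equation}\label{eq:dec}
\Delta(z)\le G_H-E_H-R_H+U_H+C .
\end{equation}
By concavity, $E_H\le k_H\{\log(n/k_H)+C\}$. By \eqref{eq:types}, $U_H\le C(n\rho^2+\log n)$, and $U_\emptyset=0$. Since $\varphi$ has total mass $|V|/n$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
R_H\ge\frac n2\max_{t,a}\left|\frac{n_{ta}}n-\varphi(t,a)\right|^2 .
\end{equation}

We say that $H$ is \emph{admissible} if all the entries of $\hat\pi_{be}$ and $\hat\pi_{eb}$ are at least $\zeta/2$, for every main block $b$ and every block $e\subset V$.

\begin{proposition}\label{prop:key}
Fix $M$ and $\eta>0$. Whp, for all refinements $z$ and all $H$ as above, with $k=k_H$:
\begin{enumerate}
\item[(a)] $G_H-E_H\le C(\rho k+1)\log n$;
\item[(b)] if $H$ is admissible, then $G_H-E_H\le C(\rho k+1)\log n-n^{-\eta}k(k/n)^{1/8}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: reduction to a recovery problem.}
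Fix $H$ and condition on the dyads that meet it, assuming \eqref{eq:types}. Fix the counts $(n_{ta})$ and a value $\pi$ of $\hat\pi$ on the cells inside $V$. There are at most $n^C$ choices of $H$, counts and $\pi$. Each determines $G=G_H$, $E=E_H$, $k$, and whether $H$ is admissible.

Let $\mathcal Z$ be the set of assignments of $V$ with these counts, so that $|\mathcal Z|\le e^E$. Let $\hat z$ be the first $z\in\mathcal Z$ with $\hat\pi(z)=\pi$, if there is one. Let $L_V(z)$ be the restriction of $L(z,\pi)$ to $V$, and let $\P_z$ be the law with density proportional to $L_V(z)$ with respect to $\P$. On $\{\hat z=z\}$ we have $L_V(z)=e^G$. Lemma \ref{lem:mom}(b) then gives
\begin{equation}\label{eq:first}
\P(\hat z\text{ exists})\le e^{-(1-C\rho)G+E}\,s,\qquad s=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\P_z(\hat z=z).
\end{equation}
Since $s\le1$, a union bound proves (a). It also proves (b) for $k<n^{1/9}$, where the subtracted term is below $1$.

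Now let $k\ge n^{1/9}$ and $\ell=\log(n/k)$. By (a), only the choices with $G\le k(\ell+C)$ matter. By \eqref{eq:first}, it suffices to show that those which are admissible satisfy
\begin{equation}\label{eq:goal}
s\le5\exp\{-n^{-o(1)}ke^{-\ell/8}\}.
\end{equation}
Note that $s$ is the probability that $\hat z$ recovers a uniform $z\in\mathcal Z$ from data of law $\P_z$.

\smallskip\noindent\textbf{Step 2: two blocks that are hard to separate.}
For blocks $a,e\subset V$, write $\pi^*_{ae}$ and $\mu_{ae}$ for the laws attached to the true blocks containing them. Put
\[
d_{ae}=\KL(\pi_{ae}\|\pi^*_{ae})+\KL(\pi_{ea}\|\pi^*_{ea}),\qquad F=\frac{\pi_{ae}\otimes\pi_{ea}}{\pi^*_{ae}\otimes\pi^*_{ea}} .
\]
Under $\P_z$ the dyads are independent, with laws $\tilde\mu_{ae}=F\mu_{ae}/\E F$. The function $F\log F-F+1$ is nonnegative. Using \eqref{eq:ratio} as in the perturbation argument of \citet{hs}, we get
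\begin{equation}\label{eq:hs}
\KL(\tilde\mu_{ae}\|\mu_{ae})\le\frac{\E(F\log F-F+1)}{\E F}\le(1+C\rho)\,d_{ae}.
\end{equation}

Call a block \emph{large} if it has more than $\log^3n$ nodes. For a node $i$ of block $a$, let $u_a$ be the sum of $d_{az_j}$ over the nodes $j\ne i$ of the large blocks of $V$. Let $v_a$ be the sum over the other $j\in V\setminus\{i\}$. Then
\[
G\ge\sum_{a\text{ large}}n_a(u_a/2+v_a).
\]
The classes $(t,a)$ with $a\ne b(t)$ and $n_{ta}\ge k/\log n$ lie in large blocks. Together they contain at least $k(1-C/\log n)$ nodes. One of them therefore satisfies
\begin{equation}\label{eq:uv}
u_a/2+v_a\le\ell+C .
\end{equation}
Fix this class and put $b=b(t)$. Since $n_{tb}\ge cn$ and $G\le Cn$, we have $u_b+v_b\le C$. Moreover $d_{ae}=o(1)$ and $d_{be}=o(1)$ for every large block $e$.

Choose at random $n_1=\lfloor n_{ta}/\log^2n\rfloor$ nodes of class $(t,a)$ and $n_2=\lfloor n_{tb}/\log^2n\rfloor$ nodes of class $(t,b)$. Reveal their union $W$ and all the labels outside $W$. The nodes with label $a$ form a uniform subset of $W$ of size $n_1$. The dyads from a node of $W$ to $V\setminus W$ have the product law $P_a=\bigotimes_j\tilde\mu_{az_j}$ or $P_b=\bigotimes_j\tilde\mu_{bz_j}$, according to its label. They are independent across the nodes of $W$.

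\smallskip\noindent\textbf{Step 3: the overlap of $P_a$ and $P_b$.}
We claim that
\begin{equation}\label{eq:overlap}
\mathcal O:=\sum_x\min\{n_1P_a(x),n_2P_b(x)\}\ge n^{-o(1)}ke^{-\ell/8}.
\end{equation}
The blocks $a$ and $b$ lie in the same true block, so $\mu_{ae}=\mu_{be}$. The entries of this law are bounded below, and so are those of $\tilde\mu_{be}$, by admissibility. Hence, with \eqref{eq:hs},
\begin{align*}
\KL(\tilde\mu_{ae}\|\tilde\mu_{be})
&=\KL(\tilde\mu_{ae}\|\mu_{ae})+\KL(\mu_{be}\|\tilde\mu_{be})+\sum(\tilde\mu_{ae}-\mu_{ae})\log\frac{\mu_{be}}{\tilde\mu_{be}}\\
&\le(1+C\rho)d_{ae}+C\big(d_{be}+\sqrt{d_{ae}d_{be}}\big).
\end{align*}
By the Cauchy--Schwarz inequality, these divergences add up to at most $u_a+O(\sqrt{\log n})$ over the nodes of large blocks. They add up to at most $v_a+O(\sqrt{\log n})$ over the other nodes.

Let $P_*$ be the product law with factor $\frac34\tilde\mu_{ae}+\frac14\tilde\mu_{be}$ at the nodes of a large block $e$, and $\tilde\mu_{ae}$ at the nodes of any other block $e$. For large $e$ the two laws are close and bounded below, so the divergence is asymptotically quadratic. Thus
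\[
\KL(P_*\|P_a)\le\tfrac1{16}u_a+o(\log n),\qquad \KL(P_*\|P_b)\le\tfrac9{16}u_a+v_a+o(\log n).
\]
By \eqref{eq:uv}, these are at most $\ell/8+o(\log n)$ and $9\ell/8+o(\log n)$. Under $P_*$ both log-likelihood ratios have variance $O(\log n)$, because $\sum p\log^2(p/p')\le\chi^2(p\|p')$. By Chebyshev's inequality, with $P_*$-probability at least $1/2$,
\[
P_a/P_*\ge n^{-o(1)}e^{-\ell/8}\quad\text{and}\quad P_b/P_*\ge n^{-o(1)}e^{-9\ell/8}.
\]
Since $n_1\ge n^{-o(1)}k$ and $n_2\ge n^{-o(1)}ke^\ell$, this proves \eqref{eq:overlap}.

\smallskip\noindent\textbf{Step 4: erasing labels.}
The law $P_0=\min(n_1P_a,n_2P_b)/\mathcal O$ is a mixture component of $P_a$ with weight $\mathcal O/n_1$, and of $P_b$ with weight $\mathcal O/n_2$. Generate the dyads from $W$ to $V\setminus W$ through these mixtures. Let $I$ and $J$ be the sets of nodes with labels $a$ and $b$ that use $P_0$. Their sizes are binomial with mean $\mathcal O$, so both lie in $[\mathcal O/2,2\mathcal O]$ except with probability $4e^{-c\mathcal O}$.

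Reveal $I\cup J$ and all the other labels. Then $I$ is uniform among $N=\binom{|I|+|J|}{|I|}\ge2^{\mathcal O/2}$ subsets. Only the dyads inside $W$ that meet $I\cup J$ have laws that depend on $I$. Let $\P_\circ$ be the law obtained by giving these dyads the law $\mu_{aa}$; it does not depend on $I$. For each $i\in W$,
\[
\sum_{j\in W\setminus\{i\}}d_{z_iz_j}\le C(u_a+u_b)/\log^2n=o(1).
\]
By \eqref{eq:equiv} and \eqref{eq:hs}, the likelihood ratio of each of the $N$ hypotheses against $\P_\circ$ has second moment $e^{o(\mathcal O)}$. By the Cauchy--Schwarz inequality, the probability of recovering $I$ is at most
\[
\frac1N\sum_I\left\{e^{o(\mathcal O)}\,\P_\circ(\hat z\text{ returns }I)\right\}^{1/2}\le e^{o(\mathcal O)}N^{-1/2}\le e^{-c\mathcal O}.
\]
Together with \eqref{eq:overlap}, this proves \eqref{eq:goal}.
\end{proof}

\paragraph{Choice of the hubs.}
Whp every refinement has an admissible $H$ of bounded size. Indeed, part (a) gives $G_H\le G_\emptyset\le Cn$, and \eqref{eq:types} shows that main blocks have at least $c\zeta^{2|H|}n$ nodes. These two constants do not depend on $M$. For a main block $b$ we deduce that $d_{be}\le C\zeta^{-2|H|}/n_e$. So $H$ is admissible once every nonempty block outside it has at least $C'\zeta^{-2|H|}$ nodes. Start from $H=\emptyset$ and add the blocks that violate this condition, one at a time. The process stops within $\bar Q$ steps, with $|H|$ at most a constant, which we take as $M$.

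If $\Delta(z)\ge0$ and $H$ is admissible, then \eqref{eq:dec} and Proposition \ref{prop:key}(b) give
\begin{equation}\label{eq:master}
R_H+n^{-\eta}k_H(k_H/n)^{1/8}\le C(\rho k_H+1)\log n+Cn\rho^2\,\ind\{H\ne\emptyset\}.
\end{equation}

\subsection{Comparison with the penalty}

Fix $Q>Q^*$ and put $\Gamma=\pen(Q)-\pen(Q^*)$. A refinement has a map $\sigma$ that sends each of its blocks to the true block containing it; $\sigma$ is arbitrary on empty blocks.

\begin{lemma}\label{lem:net}
There is a deterministic set $\mathcal N$ of at most $e^\Gamma n^{-1+o(1)}$ triples $(\sigma,\alpha,\pi)$ with the following property. Whp, every refinement $z$ has a triple in $\mathcal N$ with its own map $\sigma$, with $\alpha=\hat\alpha(z)$, and with $N_{ab}\KL(\hat\pi_{ab}(z)\|\pi_{ab})\le C$ in every cell.
\end{lemma}

\begin{proof}
Let $e=Q-Q^*$ and $d=(Q^2-Q^{*2})(2^K-1)\ge3e$. There are $O(n^e)$ choices of $\sigma$ and $\alpha$.

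For a cell of size $N$, take a maximal set of laws that are $N^{-1/2}$-separated in Hellinger distance. Mix each of them with the uniform law, giving the latter weight $1/N$. Any law $p$ is within Hellinger distance $CN^{-1/2}$ of a resulting point $p'$. The entries of $p'$ are at least $c/N$, so $\KL(p\|p')\le\chi^2(p\|p')\le C/N$. By a volume bound, a Hellinger ball of radius $xN^{-1/2}$, $x\ge1$, contains $O(x^{2^K-1})$ such points.

Since $G_\emptyset\le Cn$, we only need points within distance $C\sqrt{n/N_{ab}}$ of $\pi^*_{ab}$. This leaves $O(n^{(2^K-1)/2})$ choices per cell. Moreover, the counts of each tie pattern in $B_q\times B_l$ are whp within $n\log n$ of their means. We may thus require
\[
\Big\|\sum_{\sigma(a)=q,\ \sigma(b)=l}N_{ab}(\pi_{ab}-\pi^*_{ql})\Big\|\le Cn\log n .
\]
The largest cell in this sum has size at least $cn^2$. Given the others, its point lies in a ball of radius $C\log n/n$ near $\pi^*_{ql}$, which leaves $n^{o(1)}$ choices. Hence $|\mathcal N|\le n^{e+d/2+o(1)}$, while $e^{\Gamma}\asymp n^{d+e/2}$, and $(d-e)/2\ge1$.
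\end{proof}

For the triple attached to $z$ we have $e^{\Delta(z)}\le CA(z,\alpha)L(z,\pi)$. By \eqref{eq:equiv}, we also have $G(z,\pi)\le C(G_\emptyset+1)$, and similarly for the restriction to $V$.

Conversely, fix a triple, and sum over the refinements with map $\sigma$ and block sizes $n\alpha$. They share the same value $G$ of $G(z,\pi)$, and $\sum_zA(z,\alpha)\le1$. By Lemma \ref{lem:mom}(b),
\begin{equation}\label{eq:sum}
\E\sum_zA(z,\alpha)L(z,\pi)\le e^{C\rho G}.
\end{equation}

\subsection{Proof of Theorem \ref{th:A}}

By Lemma \ref{lem:nonref}, only $Q>Q^*$ and refinements need to be considered. For the ICL we may also assume that $\Delta(z)\ge0$. In each case we show that the relevant triples contribute an expected sum $n^{o(1)}$ each. Lemma \ref{lem:net} and Markov's inequality then give $\sum e^{\Delta(z)}\le e^\Gamma n^{-1/2}$ whp over the relevant $z$, so that $Q$ scores less than $Q^*$.

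\paragraph{Case (i).} We have $G\le Cn$, so the bound \eqref{eq:sum} is $n^{o(1)}$.

\paragraph{Case (ii).} Take an admissible $H$ and $\eta=1/100$. Inequality \eqref{eq:master} forces $k_H\le n^{1/4}$, and then $R_H\le C\log n$ and $\rho G_H=o(1)$. By \eqref{eq:types} and \eqref{eq:pinsker}, the sums $\varphi(t)=\sum_a\varphi(t,a)$ satisfy
\[
|\varphi(t)-p^0(t)|\le C\sqrt{\log n/n}.
\]
Replacing $\hat\pi$ by the point of $\mathcal N$ changes $\varphi(t,a)$ by at most $C\alpha_a/\sqrt{n_a}\le C/\sqrt n$. So this bound and $\rho G_H=o(1)$ also hold at that point.

Fix a triple and a set of hub labels with these two properties. There are at most $n^{|H|}$ ways to place the hubs. Their labels and the pairs inside $H$ contribute a factor at most $Cn^{-|H|}$ to $AL$. The pairs inside $V$ contribute an independent factor with expectation at most $C$, by Lemma \ref{lem:mom}(b). Finally, sum over the label of each $i\in V\cap B_q$ and take the expectation over its dyads with $H$. With sums over the types whose first coordinate is $q$, this gives
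\[
\frac1{\bar\alpha_q}\sum_tp^1(t)\frac{\varphi(t)}{p^0(t)}
=\frac1{\bar\alpha_q}\sum_t\Big[\varphi(t)+\{p^1(t)-p^0(t)\}\Big\{\frac{\varphi(t)}{p^0(t)}-1\Big\}\Big]
\le1+C\rho\sqrt{\frac{\log n}n}.
\]
The expected sum is therefore at most $C\exp(C\rho\sqrt{n\log n})=n^{o(1)}$.

\paragraph{Case (iii).} Take an admissible $H$ and $\eta=\epsilon/2$. Since $\rho\le n^{-\epsilon}$, inequality \eqref{eq:master} gives $R_H=o(n)$ and $k_H\le n^{1-\epsilon/3}$. By \eqref{eq:types} and \eqref{eq:pinsker},
\begin{equation}\label{eq:phi}
\varphi(t,a)=p^0(t)\,\ind\{a=b(t)\}+o(1).
\end{equation}

We show that the hubs play no role. As $m\ge2$, each hub $h$ shares its block with another hub $h'$. Let $t'$ be obtained from $t$ by copying coordinate $h'$ into coordinate $h$. If $a=b(t)$, then $\varphi(t,a)\ge c$, so all its factors are at least $c$. The factors of $\varphi(t',a)$ are among these, because $z_h=z_{h'}$. Thus $\varphi(t',a)$ is bounded below, and $b(t')=b(t)$ by \eqref{eq:phi}. Two types that differ only at $h$ have the same $t'$. Hence $b(t)$ depends only on the true block.

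It follows that $k:=k_\emptyset\le k_H+M$. Proposition \ref{prop:key}(a) then gives $G_\emptyset=o(n)$, so the empty set is admissible. Applying \eqref{eq:master} to it, we obtain
\[
n^{-\epsilon/2}k(k/n)^{1/8}\le C(\rho k+1)\log n .
\]
Note that $k\ge m$, since $Q>Q^*$. If $k\ge n^{1/9}$, then $(k/n)^{1/8}\ge\rho_m\ge n^\epsilon\rho$, and the display gives $\rho k\le Cn^{-\epsilon/2}\log n$. If $k<n^{1/9}$, then $\rho_m=n^{-1/9}$ and $\rho k\le n^{-\epsilon}$. In both cases $\rho G_\emptyset\le C\rho(k+1)\log n=o(1)$. Only triples with $\rho G\le1$ are therefore relevant, and for them \eqref{eq:sum} is bounded. \qed

\section{Overestimation above the critical reciprocity}\label{app:B}

\begin{theorem}\label{th:B}
Let $\mathcal A_1$ and $\mathcal A_2$ hold, and fix $\bar Q\ge Q^*+2$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] $\BIC$ overestimates if $\rho n/\log n\to\infty$.
\item[(ii)] $\ICL_1$ overestimates if $\rho\sqrt{n/\log n}\to\infty$.
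\item[(iii)] For $2\le m\le n^{1-\epsilon}$, $\ICL_m$ overestimates if $\rho\ge n^\epsilon\rho_m$.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:nonref} and the comment after it, all the criteria are at most $O_\P(1)$ for $Q\le Q^*$. It suffices to find a fit with at most $Q^*+2$ blocks whose log-likelihood ratio is much larger than $\log n$.

Choose $q,l$ and functions $f,g$ that attain $\rho$ under $\mu_{ql}$, centred and with unit variance. They are bounded by $\zeta^{-1/2}$. When $q=l$, the law $\mu_{qq}$ is symmetric, so its conditional expectation operator is self-adjoint and we may take $g=\pm f$. On a dyad with $i\in B_q$ and $j\in B_l$, the letters $f$ and $g$ stand for $f(X_{ij})$ and $g(X_{ji})$.

\subsection{A weak split: proof of (i)}

We use the high-temperature second moment computation familiar from spin glasses \citep{alr}. Let $\delta\to0$ so slowly that $\delta^2\rho n/\log n\to\infty$, and put $\lambda=\delta/\sqrt n$.

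Give the nodes of $B_q\cup B_l$ independent uniform sub-labels $s_i\in\{-1,1\}$, and put $\kappa_{ij}=s_is_j$. In the case $q=l$, $g=-f$, take instead $s_i\in\{0,1,2\}$ and $\kappa_{ij}=\sin\{2\pi(s_i-s_j)/3\}$. For $i\in B_q$ and $j\in B_l$, give $X_{ij}$ and $X_{ji}$ the laws $\pi^*_{ql}(1+\lambda\kappa_{ij}f)$ and $\pi^*_{lq}(1+\lambda\kappa_{ij}g)$. Leave the other laws unchanged. This defines a multiplex SBM with at most $Q^*+2$ blocks, whose proportions split $\bar\alpha$ evenly. For this model,
\[
\sum_zAL\ge\E_sL_s,\qquad L_s=\prod F_{ij}(s),\qquad F_{ij}(s)=1+\lambda\kappa_{ij}(f+g)+\lambda^2\kappa_{ij}^2fg .
\]
Here $\E_s$ averages over the sub-labels, and the product runs over the dyads between $B_q$ and $B_l$.

We have $\E F_{ij}(s)=1+\lambda^2\kappa_{ij}^2\rho$. For an independent copy $s'$, dropping the indices,
\begin{gather*}
\frac{\E F(s)F(s')}{\E F(s)\,\E F(s')}=1+\lambda^2\Psi+O(\lambda^4),\\
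\Psi=\kappa\kappa'\Var(f+g)+\lambda(\kappa\kappa'^2+\kappa^2\kappa')\Cov(f+g,fg).
\end{gather*}
The kernel $\Psi$ is a bounded function of $(s_i,s_i')$ and $(s_j,s_j')$. It is centred in each argument, and symmetric when $q=l$. Expand it in a basis of centred functions $\phi$. Then $\sum\Psi$ is at most $Cn$ plus a bounded combination of finitely many squares $\{\sum_i\phi(s_i,s_i')\}^2$, with sums over $B_q$ or $B_l$. Hoeffding's and H\"older's inequalities give $\E_{s,s'}\exp(\lambda^2\sum\Psi)\to1$.

The variable $\E_s[L_s/\E L_s]$ thus has mean $1$ and second moment $1+o(1)$. The $s$ with $\sum\kappa_{ij}^2<cn^2$ have probability $o(1)$, so they contribute $o_\P(1)$ to it. For the other $s$, $\log\E L_s\ge c\delta^2\rho n$. Whp, $\log\E_sL_s\ge c\delta^2\rho n-1\gg\log n$. \qed

\subsection{A block made of one node: proof of (ii)}

There are $w,w'$ with $|\mu_{ql}(w,w')-\pi^*_{ql}(w)\pi^*_{lq}(w')|\ge c\rho$. Give a node $h\in B_q$ its own block. Split $B_l\setminus\{h\}$ into $B'=\{j:X_{hj}=w\}$ and its complement $B''$. This refinement $z$ has $Q^*+2$ blocks whp.

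Give $\{h\}$ the proportion $1/n$. Give the other blocks $1-1/n$ times the following proportions: $\bar\alpha_l\pi^*_{ql}(w)$ for $B'$, $\bar\alpha_l\{1-\pi^*_{ql}(w)\}$ for $B''$, and $\bar\alpha$ for the rest. For the ties from $h$ to $B'$ and to $B''$, use $\pi^*_{ql}$ conditioned on being equal to $w$ and different from $w$. For the ties from $B'$ to $h$, use their empirical law $\hat\nu$. Use $\pi^*$ elsewhere.

The factors $\pi^*_{ql}(w)$ and $1-\pi^*_{ql}(w)$ cancel between $A$ and $L$, so that
\[
\Delta(z)\ge|B'|\,\KL(\hat\nu\|\pi^*_{lq})-\log n-C .
\]
Whp $|B'|\ge cn$. The law $\hat\nu$ is within $O_\P(n^{-1/2})$ of $\mu_{ql}(\cdot\mid w)$, which is at distance at least $c\rho$ from $\pi^*_{lq}$. Hence $\Delta(z)\ge cn\rho^2\gg\log n$ whp. \qed

\subsection{Two small blocks: proof of (iii)}

This is a problem of large average submatrices. \citet{bdn} located the maximum precisely, by a second moment argument, for Gaussian entries and sizes $n^{o(1)}$. We need polynomial sizes, and we add a truncation on the row and column sums.

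Put
\[
k=\lceil\max(m,n^{1/9})\rceil,\qquad \ell=\log(n/k)\asymp\log n,\qquad \omega=n^{\epsilon/2}ke^{-\ell/8}.
\]
Then $n^{\epsilon/2}\le\omega\le2n^{-\epsilon/2}\rho k$. Since $\rho\le1$, we may assume $\epsilon\le1/9$. Let $\mathcal S$ be the set of pairs $S=(S_1,S_2)$ of disjoint sets of $k$ nodes, with $S_1\subset B_q$ and $S_2\subset B_l$. Put $\tau=\log|\mathcal S|-\omega\sim2k\ell$.

On a dyad, let
\[
Y=\log\frac{(1+\lambda f)(1+\lambda g)}{1+\lambda^2\rho},\qquad \psi(s)=k^2\log\E e^{sY}.
\]
We have $\psi(0)=\psi(1)=0$. As $\lambda\to0$, $\psi''(s)=\{2+O(\lambda)\}(1+\rho)k^2\lambda^2$ uniformly on $[0,2]$. We can therefore choose $\lambda\asymp\sqrt{\ell/k}$ such that $\psi'(1)=\tau$. Then
\begin{equation}\label{eq:psi}
\psi(s)=(1+o(1))\,\tau s(s-1)\quad\text{uniformly on }[0,2].
\end{equation}

Let $T_S$ be the sum of $Y$ over $S_1\times S_2$. Let $z_S\in\mathcal Z_{Q^*+2,m}$ be the refinement that gives $S_1$ and $S_2$ their own blocks. Use the laws $\pi^*_{ql}(1+\lambda f)$ and $\pi^*_{lq}(1+\lambda g)$ between them, and $\pi^*$ elsewhere. By Stirling's formula,
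\[
\Delta(z_S)\ge T_S+k^2\log(1+\lambda^2\rho)-\log|\mathcal S|-C\log n\ge T_S-\tau+c\rho k\log n .
\]
Since $\rho k\to\infty$, it suffices to prove that whp
\begin{equation}\label{eq:max}
\max_ST_S\ge\tau-o(\rho k\log n).
\end{equation}

\paragraph{First moment.}
For $i\in S_1\cup S_2$, let $\Lambda_i$ be the sum of the $k$ terms of $T_S$ that involve $i$. Define
\[
\mathcal B_S=\Big\{\tau\le T_S\le\tau+1,\quad \sum_i(\ell-\Lambda_i)_+\le\omega n^{-\epsilon/4}\Big\}.
\]
Under $\tilde\P=e^{T_S}\P$, the sum $T_S$ has $k^2$ independent terms, mean $\tau$ and variance asymptotic to $2\tau$. The Berry--Esseen error is $O(1/k)=o(\tau^{-1/2})$. Hence $\tilde\P(\tau\le T_S\le\tau+1)\ge c\tau^{-1/2}$. Likewise $T_S-\Lambda_i$, which is independent of $\Lambda_i$, falls in any unit interval with probability at most $C\tau^{-1/2}$. By \eqref{eq:psi},
\[
\tilde\E(\ell-\Lambda_i)_+\le4\,\tilde\E e^{(\ell-\Lambda_i)/4}=4e^{\ell/4+\psi(3/4)/k}=n^{o(1)}e^{-\ell/8}.
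\]
Given $\tau\le T_S\le\tau+1$, the sum in $\mathcal B_S$ thus has mean at most $\omega n^{-\epsilon/2+o(1)}$. Markov's inequality gives
\begin{equation}\label{eq:p}
\P(\mathcal B_S)\ge c\,e^{-\tau}\tau^{-1/2}.
\end{equation}

\paragraph{Second moment.}
Let $N$ count the $S$ for which $\mathcal B_S$ holds. Fix $S$, and put $\Xi(S')=e^{2\tau}\P(\mathcal B_S\cap\mathcal B_{S'})$. By \eqref{eq:p}, a family of $S'$ contributes at most
\[
C\tau|\mathcal S|^{-1}\sum_{S'}\Xi(S')
\]
to $\E N^2/(\E N)^2$. Let $j_=$ and $j_\times$ be the numbers of nodes that $S$ and $S'$ share on the same side and on opposite sides. We have $j_\times=0$ unless $q=l$. Put $\delta=\epsilon/4$.

\smallskip\noindent\emph{Case 1: $j_==2k-r$ with $r\le2\delta k$.}
There are at most $(Ckn/r^2)^r$ such $S'$. Let $D$ and $D'$ be the sets of $r$ nodes of $S$ and $S'$ that are not shared on the same side. On $\mathcal B_S\cap\mathcal B_{S'}$,
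\[
\tfrac12(T_S+T_{S'})+\tfrac14\sum_{i\in D}\Lambda_i+\tfrac14\sum_{i\in D'}\Lambda'_i\ \ge\ \tau+\tfrac12r\ell-\tfrac12\omega n^{-\epsilon/4}.
\]
We bound the expectation of the exponential of the left-hand side, dyad by dyad.
\begin{itemize}
\item A dyad with no end in $D\cup D'$ is common and has total coefficient $1$. It contributes a factor $1$.
\item A dyad of $S$ with exactly one end in $D$ is not common and has coefficient $3/4$. There are at least $(1-\delta)rk$ of them, and likewise for $S'$. By \eqref{eq:psi}, together they contribute at most $\exp\{-(3/4+o(1))(1-\delta)r\ell\}$.
\item A dyad of $S$ with both ends in $D$ has coefficient $1$, and likewise for $S'$. It contributes a factor $1$ unless it is common. At most $r^2/4$ are common. By the Cauchy--Schwarz inequality, these contribute at most $\exp\{r^2\psi(2)/(4k^2)\}\le\exp\{(2+o(1))\delta r\ell\}$.
\end{itemize}
Markov's inequality gives $\Xi(S')\le\exp\{\tau+o(\omega)-(5/4-3\delta)r\ell\}$. We now use $n=ke^\ell$ and $\sum_r(x/r)^{2r}\le e^{2x}$ to obtain
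\[
\sum_{S'}\Xi(S')\le\exp\big\{\tau+o(\omega)+Cke^{-\ell/8+3\delta\ell/2}\big\}=e^{\tau+o(\omega)}.
\]
As $|\mathcal S|=e^{\tau+\omega}$, this case contributes $o(1)$.

\smallskip\noindent\emph{Case 2: $j_\times\ge2(1-\delta)k$.}
If $g=f$, exchanging the sides of $S'$ leaves $\mathcal B_{S'}$ unchanged and brings us back to Case 1. If $g=-f$, the two values of $Y$ on a dyad used in opposite orientations have a nonpositive sum. At most $\delta^2k^2$ dyads are used in the same orientation. Hence
\[
\Xi(S')\le\E e^{T_S+T_{S'}}\le e^{\delta^2\psi(2)}\le e^{3\delta^2\tau}.
\]
There are at most $e^{(\delta+o(1))\tau}$ such $S'$, so this case also contributes $o(1)$.

\smallskip\noindent\emph{Case 3: the remaining $S'$.}
Put $j=j_=+j_\times$, $y=j/(2k)$, $y'=\min(y,1-\delta)$ and $x=yy'$. The number of common dyads is at most $(j_=^2+j_\times^2)/4\le xk^2$. Apply Chernoff's bound to $T_S+T_{S'}$ with parameter $s=1/(1+x)$. Using $\psi(2s)\ge2\psi(s)$ and \eqref{eq:psi}, we get
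\begin{equation}\label{eq:xi}
\log\Xi(S')\le2(1-s)\tau+2(1-x)\psi(s)+x\psi(2s)=(1+o(1))\frac{2x\tau}{1+x}.
\end{equation}
The fraction of $S'$ that share $j\ge1$ nodes with $S$ is at most $\binom{2k}j(Ck/n)^j\le(Ce^{-\ell}/y)^j$. Their share of $|\mathcal S|^{-1}\sum\Xi$ is thus at most $e^{-j\gamma(y)}$, where
\[
\gamma(y)=\ell-\log(C/y)-(1+o(1))\frac{2y'}{1+y'^2}\,\ell .
\]
For $y\ge1/100$ we have $\gamma(y)\ge c\ell$, so these terms add up to at most $e^{-ck}$.

\paragraph{Conclusion for $k\le n^{1/4}$.}
Here $\log k\le\ell/3$, so $\gamma(y)\ge0.6\,\ell$ when $j\ge2$ and $y\le1/100$. These terms contribute at most $C\tau e^{-1.2\ell}=o(1)$. When $j\le1$, the events $\mathcal B_S$ and $\mathcal B_{S'}$ involve disjoint sets of dyads and are independent, so these terms contribute at most $1$. Thus $\E N^2\le(1+o(1))(\E N)^2$. Whp $N>0$, which proves \eqref{eq:max}.

\paragraph{Conclusion for $k>n^{1/4}$.}
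For $\sqrt{k/n}\le y\le1/100$ we have $\gamma(y)\ge0.4\,\ell$. For smaller $y$, \eqref{eq:xi} gives $\log\Xi\le C\tau k/n$. Therefore
\[
\P\big(\max_ST_S\ge\tau\big)\ge\frac{(\E N)^2}{\E N^2}\ge\exp\{-C(\log n+\tau k/n)\}.
\]
We use the following form of the convex distance inequality \citep[Theorem 4.1.1]{tal}. Let $\Phi$ be a function of independent variables. Suppose that each point $x$ has weights $c_e\ge0$, with $\sum c_e^2\le v$, such that $\Phi(x')\ge\Phi(x)-\sum c_e\ind\{x_e\ne x_e'\}$ for all $x'$. Then, for all $a$ and $u>0$,
\[
\P(\Phi\ge a)\,\P(\Phi\le a-u)\le e^{-u^2/(4v)}.
\]
For $\Phi=\max_ST_S$, put weight $C\lambda$ on each dyad of a maximizing $S$, so that $v\le C\tau$. Whp,
\[
\max_ST_S\ge\tau-C\sqrt{\tau(\log n+\tau k/n)}\ge\tau-C\big(k^{-1/2}+\sqrt{k/n}\big)k\log n .
\]
Both $k^{-1/2}$ and $\sqrt{k/n}$ are at most $(k/n)^{1/8}=o(\rho)$. This proves \eqref{eq:max}. \qed

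\end{document}
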